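# On the Cones Ensuring the Existence of Efficient Points in Cone-Closed Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ha proved that, in a quasicomplete locally convex space ordered by a closed convex cone $K$ with her properties (∗) and (∗∗), every nonempty $K$-closed $K$-bounded set has the domination property. We study the converse for closed pointed cones. It fails: convergence is needed only for decreasing sequences that generate strictly decreasing chains of faces, and this covers cones with neither property. On the other hand, in a quasicomplete space the two properties hold exactly when all closed convex subcones satisfy Ha's conclusion. They are also necessary for lattice cones in Fréchet spaces. A further existence theorem, in Banach spaces, yields a cone for which all these sets have efficient points although the domination property fails.

**Key words.** Vector optimization, efficient point, domination property, cone-closed set, face of a cone.

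## 1. Introduction

Let $E$ be a real Hausdorff locally convex space. Unless otherwise stated, a *cone* is a closed convex cone $K\ne\{0\}$ with $K\cap(-K)=\{0\}$. It orders $E$: $x\le y$ means $y-x\in K$. A point $x$ of $A\subset E$ is *efficient* if $A\cap(x-K)=\{x\}$, and $Min(A|K)$ is the set of such points. The set $A$ has the *domination property* if $A\subset Min(A|K)+K$. It is *$K$-closed* if $A+K$ is closed, and *$K$-bounded* if $A\subset A_0+K$ for a bounded set $A_0$. The space $E$ is *quasicomplete* if its closed bounded subsets are complete.

We call $K$ an *existence cone* if every nonempty $K$-closed $K$-bounded set has an efficient point, and a *domination cone* if every such set has the domination property.

The first results on these notions in locally convex spaces, due to Isac [8] and Postolică [16], concern nuclear cones. Ha [6] replaced nuclearity by two weaker properties:

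- (∗) $(M+K)\cap(N-K)$ is bounded for all bounded sets $M,N$;
- (∗∗) every bounded monotone net lying in a complete subset of $E$ converges.

She proved that in a quasicomplete space they make $K$ a domination cone [6, Theorem 3.8]. In a Banach space, (∗∗) is the full regularity of Krasnoselski [11] and implies (∗). The general existence theorems of Borwein [3], Luc [12], Sonntag and Zălinescu [17] and Ng and Zheng [14] likewise rest on completeness conditions for decreasing nets.

The cones suited to compact sets were studied by Sterna-Karwat [18], and those suited to bounded complete sets by Ha [7]. Németh [13] related the regularity of a cone to a vector variational principle. For $K$-closed sets, an example in [6, Remarks 3.10] shows that (∗) and (∗∗) cannot simply be deleted. To our knowledge it has not been asked whether they are *necessary*.

This question differs from its analogue for closed sets. A strictly decreasing sequence without cluster points is a closed set without efficient points. To make it $K$-closed, one must add $K$ and take the closure, and the new points may be efficient.

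In this paper we prove the following.

1. In a quasicomplete space, a property (∗∗∗), strictly weaker than (∗) and (∗∗) together, makes $K$ a domination cone. Under a chain condition on faces, no completeness is needed (Theorem 3.1).
2. In a separable Banach space, every cone $K$ contains a domination cone which contains the image of $K$ under an automorphism arbitrarily close to the identity (Theorem 3.3).
3. In a Banach space, $K$ is an existence cone as soon as the functionals in one nonempty relatively open subset of the dual cone expose suitable faces (Theorem 3.5). Not every existence cone is a domination cone (Example 3.6).
4. In a quasicomplete space, $K$ has (∗) and (∗∗) if and only if all cones contained in $K$ are existence cones (Theorem 4.1).
5. In a Fréchet space, a generating pervasive cone, in particular a lattice cone, is an existence cone if and only if it has (∗) and (∗∗) (Theorem 4.3).

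Section 2 introduces (∗∗∗) and gives examples. Section 3 contains the existence theorems and Section 4 the converse theorems.

## 2. Some Properties of Cones and Their Faces

We write $K^+$ for the cone of continuous linear functionals nonnegative on $K$, and $[x,y]=(x+K)\cap(y-K)$. A set $A$ is *upper* if $A+K=A$. The following elementary facts will be used freely.

- For $u\in K\setminus\{0\}$ there is $f\in K^+$ with $f(u)=1$. Every $f\in K^+$ is bounded below on every $K$-bounded set.
- Order intervals are closed, and $\bigcap_{\eta>0}\eta[-e,e]=\{0\}$ for $e\in K$. The limit of a decreasing net is a lower bound of it.
- $Min(A+K|K)=Min(A|K)$. Hence existence and domination cones can be tested on closed upper $K$-bounded sets.
- If a monotone net $(x_\alpha)$ is not Cauchy, there are a continuous seminorm $p$ and indices $\alpha_1\le\alpha_2\le\dots$ with $p(x_{\alpha_{n+1}}-x_{\alpha_n})\ge1$ for all $n$.
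- Properties (∗) and (∗∗) pass to subcones.

PROPOSITION 2.1. *Let $E$ be quasicomplete. Then $K$ has (∗) if and only if $[-e,e]$ is bounded for every $e\in K$.*

*Proof.* Necessity is clear. Suppose $(M+K)\cap(N-K)$ is unbounded, with $M,N$ bounded. Then there are a continuous seminorm $p$ and points $m_j+k_j=n_j-k_j'$ with $m_j\in M$, $n_j\in N$, $k_j,k'_j\in K$ and $p(k_j)\ge4^j$. The vectors $k_j+k_j'=n_j-m_j$ are bounded, so $e=\sum_j2^{-j}(k_j+k_j')$ exists. We have $0\le2^{-j}k_j\le e$ and $p(2^{-j}k_j)\ge2^j$. ∎

A *face* of $K$ is a convex subcone $F$, not necessarily closed and possibly $\{0\}$, such that $[0,x]\subset F$ for all $x\in F$. A decreasing sequence $(x_n)$ determines the *tail faces*
$$F_n=\{u\in K:\ u\le\lambda(x_n-x_m)\ \text{for some }\lambda>0,\ m\ge n\},\qquad F_1\supset F_2\supset\cdots .$$

DEFINITION 2.2. A decreasing sequence is *reduced* if $x_n-x_{n+1}\notin F_{n+1}$ for all $n$. Its tail faces then decrease strictly.

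DEFINITION 2.3. The cone $K$ has property (∗∗∗) if there is a countable, possibly empty, set $U\subset K\setminus\{0\}$ such that every $K$-bounded reduced sequence with $U\cap\bigcap_nF_n=\emptyset$ is Cauchy.

DEFINITION 2.4. The cone $K$ satisfies the *chain condition* if, for some $e\in K\setminus\{0\}$, there is no infinite strictly decreasing sequence of faces not containing $e$.

PROPOSITION 2.5. *$K$ has (∗∗∗) in each of the following cases:*

*(a) $E$ is quasicomplete and $K$ has (∗) and (∗∗);*

*(b) $K$ satisfies the chain condition.*

*Proof.* In case (a), a decreasing sequence in $A_0+K$, with $A_0$ bounded, lies in the bounded set $(A_0+K)\cap(x_1-K)$, so it converges. In case (b) take $U=\{e\}$. Then there is no sequence to test. ∎

Recall that a norm is *strictly convex* if the triangle inequality is strict for linearly independent vectors.

PROPOSITION 2.6. *Let $\nu$ be a continuous strictly convex norm on $E$, and let $e\in K\setminus\{0\}$ satisfy $\nu(e)\le1$. Then*
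$$K_\nu=\{x\in E:\ x\ge\nu(x)e\}$$
*is a cone with $e\in K_\nu\subset K$. Every face of $K_\nu$ not containing $e$ is $\{0\}$ or a ray, so $K_\nu$ satisfies the chain condition.*

*Proof.* The first assertion follows from the continuity and sublinearity of $\nu$. Let $x,y$ be linearly independent elements of a face of $K_\nu$, and put $2t=\nu(x)+\nu(y)-\nu(x+y)>0$. Then
$$x+y-te\ \ge\ \big(\nu(x+y)+t\big)e\ \ge\ \nu(x+y-te)\,e .$$
Thus $x+y-te\in K_\nu$, and the face contains $e$. ∎

EXAMPLES 2.7.

*Example 2.7.1.* Let $T_i$ ($i=1,\dots,m$) be continuous linear maps from $E$ into strictly convex normed spaces, and let $f_i$ be continuous linear functionals. If
$$K=\{x:\ \|T_ix\|\le f_i(x),\ i=1,\dots,m\}$$
is pointed and nonzero, it satisfies the chain condition.

Indeed, in $L_i=\{(z,r):\|z\|\le r\}$ the sum of two independent vectors is an interior point. So the faces of $L_i$ are $\{0\}$, rays and $L_i$, as is well known (see [2] for a study of such cones). Faces of $L=\prod_i L_i$ are products of faces, so a chain of them has at most $2m+1$ members. Finally, $K=\Phi^{-1}(L)$ with $\Phi x=(T_ix,f_i(x))_i$, and each face $F$ of $K$ is the preimage of the face of $L$ generated by $\Phi(F)$.

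In particular, for $2<p\le\infty$ the cone
$$K=\Big\{x\in L^p[0,1]:\ \|x\|_2\le2\int_0^1x\Big\}$$
satisfies the chain condition. Its order interval $[-\mathbf 1,\mathbf 1]$ contains every $z\in L^p$ with $\int z=0$ and $\|z\|_2\le1$, so it is unbounded. Hence $K$ has neither (∗) nor (∗∗).

*Example 2.7.2.* For $1\le p\le\infty$ let
$$H_p=\{x\in C[0,1]:\ \min x\ge\tfrac12\|x\|_p\}.$$
These cones consist of nonnegative functions, so they have (∗). For $1<p<\infty$, the cone $H_p$ satisfies the chain condition by Proposition 2.6.

For $p<\infty$ it does not have (∗∗). Take continuous $b_n\ge0$ with disjoint supports, $\max b_n=1$ and $\|b_n\|_p\le2^{-n}$. Then $u_n=b_n+2^{-n}\mathbf 1\in H_p$, and the sums $s_n=u_1+\dots+u_n$ are bounded but not Cauchy.

## 3. Existence Theorems

Our first theorem does not require all decreasing nets in the set to be bounded below in it. We construct one net, by moving each time as far as possible along a ray. Since the set is upper, a direction exhausted in this way can never be used again.

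THEOREM 3.1. *$K$ is a domination cone in each of the following cases:*

*(a) $E$ is quasicomplete and $K$ has (∗∗∗);*

*(b) $K$ satisfies the chain condition.*

*Proof.* Let $A$ be closed, upper and $K$-bounded. Say that $u\in K$ is *blocked at* $x\in A$ if $x-tu\notin A$ for all $t>0$. Since $A$ is upper, two rules hold.

(R1) Let $u$ be blocked at $x$, let $y\in A$ with $y\le x$, and let $v\ge u$. Then $v$ is blocked at $y$, because $y-tv\le x-tu$.

(R2) Let $(x_n)$ be a decreasing sequence in $A$ and let $u$ be blocked at $x_n$. Then $u\notin F_n$, because $u\le\lambda(x_n-x_m)$ implies $x_n-u/\lambda\ge x_m$.

For $x\in A$ and $u\in K\setminus\{0\}$, the set $\{t\ge0:x-tu\in A\}$ is closed. It is bounded, since some $f\in K^+$ with $f(u)=1$ is bounded below on $A$. Let $t$ be its largest element and put $\sigma(x,u)=x-tu$. Then $u$ is blocked at $\sigma(x,u)$.

Assume that some $a\in A$ has no efficient point below it. List the set $U$ of Definition 2.3 as $e_0,e_1,\dots$; in case (b) the list consists of $e$ alone. We construct a decreasing family $(a_\alpha)$ in $A$, indexed by the ordinals, with $a_0=a$ and such that

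(i) $a_\alpha-a_{\alpha+1}$ is blocked at $a_{\alpha+1}$, and in particular is nonzero;

(ii) each $e_j$ is blocked at $a_{j+1}$.

Given $a_\alpha$, put $b=\sigma(a_\alpha,e_\alpha)$ if $e_\alpha$ is defined, and $b=a_\alpha$ otherwise. As $b$ is not efficient, $b-v\in A$ for some $v\in K\setminus\{0\}$. Put $a_{\alpha+1}=\sigma(b,v)$. Then $a_\alpha-a_{\alpha+1}\ge v$, and (R1) gives (i) and (ii).

Now let $\gamma$ be a limit ordinal and suppose $a_\alpha$ is defined for $\alpha<\gamma$. Take any $\alpha_1<\alpha_2<\dots<\gamma$ and put $x_n=a_{\alpha_n}$. We have
$$x_n-x_{n+1}\ge a_{\alpha_n}-a_{\alpha_n+1},\qquad x_{n+1}\le a_{\alpha_n+1}.$$
By (i), (R1) and (R2), the sequence $(x_n)$ is reduced. Also $x_{j+2}\le a_{j+1}$, so $e_j\notin F_{j+2}$ by (ii). In case (b) this is impossible already for $\gamma=\omega$, and the proof is finished.

In case (a), all these sequences are Cauchy, so the net $(a_\alpha)_{\alpha<\gamma}$ is Cauchy. It is also bounded, because every infinite set of ordinals contains a strictly increasing sequence. Therefore it converges to a point $a_\gamma\in A$ lying below all its terms.

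The construction thus runs through all ordinals and produces distinct points of $A$, which is absurd. ∎

COROLLARY 3.1.1. *Let $C$ be a convex cone, not necessarily closed, such that $K=cl\,C$ is pointed and satisfies (a) or (b). If $A\neq\emptyset$ is $K$-closed and $K$-bounded, then $A$ has an efficient point with respect to $C$. If also $K+(C\setminus\{0\})\subset C$, then $A$ has the domination property with respect to $C$.*

*Proof.* We have $Min(A|K)\subset Min(A|C)$. If $a\in A$ is not efficient with respect to $C$, then $a\in A+(C\setminus\{0\})\subset Min(A|K)+K+(C\setminus\{0\})$. ∎

This passage to nonclosed cones is that of [6, Proposition 3.2].

COROLLARY 3.1.2. *Every infinite-dimensional Banach space contains a domination cone having neither (∗) nor (∗∗).*

*Proof.* Take a closed separable infinite-dimensional subspace $X$, and functionals $f_n$ on $X$ of norm at most one that separate its points. Put
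$$\mu(x)=\Big(\sum_n4^{-n}f_n(x)^2\Big)^{1/2}.\tag{1}$$
This strictly convex norm comes from a compact operator into $\ell^2$. So it is not equivalent to the given norm on any infinite-dimensional subspace.

Choose $e\in X$ with $\mu(e)=1/2$ and a continuous linear $f$ on $X$ with $f(e)=1$. The cone $\{x\in X:\mu(x)\le f(x)\}$ satisfies the chain condition by Example 2.7.1. Its interval $[-e,e]$ contains the unbounded set $\{z\in\ker f:\mu(z)\le1/2\}$. ∎

REMARKS 3.2.

1. By Proposition 2.5, Theorem 3.1 and Corollary 3.1.1 contain Theorems 3.8 and 3.9 of [6]. They also apply to the cones of Example 2.7.1 and to $H_p$ for $1<p<\infty$.

2. For these $K=H_p$, consider $A=cl\bigcup_n(-s_n+K)$, with $s_n$ as in Example 2.7.2. A lower bound of $(-s_n)$ in $A$ would be its uniform limit, so there is none. Thus $A$ has the domination property although its section at $-s_1$ is not $K$-complete in the sense of [12].

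3. In case (b), $K$-boundedness was used only through the lower boundedness of each $f\in K^+$ on $A$. It can therefore be replaced by the dual $K$-boundedness of Durea and Stamate [4].

The next theorem shows that domination cones are abundant.

THEOREM 3.3. *Let $K$ be a cone in a separable Banach space $E$, and let $\eta>0$. There are a domination cone $P$ and an automorphism $T$ of $E$ such that*
$$\|T-I\|\le\eta,\qquad T(K)\subset P\subset K .$$
*In particular, $P$ has (∗) if and only if $K$ has it, and likewise for (∗∗).*

*Proof.* Let $(f_n)$ be weak* dense in $\{f\in K^+:\|f\|\le1\}$. Since $K$ is pointed, this sequence separates points. Define $\mu$ by (1) and put $f=\sum_n2^{-n}f_n$, so that $\mu\le f$ on $K$. Fix $e\in K$ with $f(e)=1$.

For $0<\varepsilon<1$ put $\nu=\varepsilon\mu$ and $P=K_\nu$. This is a domination cone by Proposition 2.6 and Theorem 3.1. Let $\lambda=\varepsilon/(1-\varepsilon)$ and $Tx=x+\lambda f(x)e$. For small $\varepsilon$, the map $T$ is an automorphism with $\|T-I\|\le\eta$. If $x\in K$, then $Tx\in K$ and
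$$\nu(Tx)\le\varepsilon f(Tx)=\varepsilon(1+\lambda)f(x)=\lambda f(x).$$
Hence $Tx-\nu(Tx)e\ge x\ge0$, that is, $Tx\in P$. ∎

If only existence is wanted, it is enough to control some of the exposed faces $K\cap\ker g$, $g\in K^+$.

DEFINITION 3.4. A functional $g\in K^+$ is *regular* if every $K$-bounded decreasing sequence on which $g$ is constant converges.

This holds, for instance, if $K\cap\ker g$ is $\{0\}$ or a ray.

THEOREM 3.5. *Let $E$ be a Banach space. If the set of regular functionals has nonempty norm interior relative to $K^+$, then $K$ is an existence cone.*

*Proof.* Choose $g_0\in K^+$ and $\delta>0$ such that every $g\in K^+$ with $\|g-g_0\|\le\delta$ is regular. Let $A$ be nonempty, closed, upper and $K$-bounded. By Ekeland's principle [5] there is $x\in A$ with
$$-g_0(y-x)\le\delta\|y-x\|\qquad(y\in A).$$

Let $C$ be a totally ordered subset of $A\cap(x-K)$ containing $x$. The set $C+K$ lies in $A$. It is convex, being the union of a chain of convex sets. By the Hahn–Banach sandwich theorem there is a linear functional $h$ with $\|h\|\le\delta$ and $-g_0\le h$ on $C+K-x$.

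Thus $g=g_0+h$ is nonnegative on $C+K-x$. This set contains $K$, so $g\in K^+$, and $g$ is regular. For $c\in C$ we have both $g(c-x)\ge0$ and $c\le x$, so $g$ is constant on $C$. Hence every decreasing sequence in $C$ converges. It follows that $C$, viewed as a decreasing net, is Cauchy, and its limit is a lower bound of $C$ in $A$.

By Zorn's lemma $A\cap(x-K)$ has a minimal element, which is efficient in $A$. ∎

The combination of Ekeland's principle with separation is the classical Bishop–Phelps argument. If $K^+$ has an interior point, one recovers the case of cones with a bounded base treated by Phelps [15]. The additional observation here is that an upper set is convex along each chain.

*Example 3.6 (an existence cone which is not a domination cone).* On $c_0$, with unit vectors $\mathbf e_n$, let $f(x)=\sum2^{-n}x_n$ and $\mu(x)=(\sum4^{-n}x_n^2)^{1/2}$. In $E=c_0\times\mathbb R$ put
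$$K=\{(x,r):\ x_n\ge0\ \text{for all }n,\ \ 0\le r\le f(x)-\mu(x)\}.$$

The set $W=\{g\in K^+:g(0,1)<0\}$ is relatively open and contains the functional $(x,r)\mapsto f(x)-r$. Let $g\in W$ and $(x,r)\in K\cap\ker g$. Then $r=f(x)-\mu(x)$, since otherwise a slight increase of $r$ would give a point of $K$ where $g<0$. So $\mu$ is additive on the first components of $K\cap\ker g$, and this face is $\{0\}$ or a ray. By Theorem 3.5, $K$ is an existence cone.

Now let $C=\{(x,0):x_n\ge-1\text{ for all }n\}$ and $A=cl(C+K)$. If $B$ is the unit ball of the maximum norm, then $C\subset B+K$, so $A\subset2B+K$. All points of $A$ satisfy $x_n\ge-1$ and $r\ge0$. Hence every point of $A$ below $0\in A$ lies in $C$. But no $(x,0)\in C$ is efficient, since $(x-\mathbf e_n/2,0)\in C$ for large $n$. The domination property fails for $A$.

## 4. Converse Theorems

Properties (∗) and (∗∗) are inherited by subcones. The next theorem shows that they define the largest class of existence cones with this feature.

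We shall use a theorem of Bessaga and Pełczyński [1]: if a series in a Banach space is weakly unconditionally Cauchy and its terms are bounded away from zero, then a subsequence of its terms is equivalent to the unit vector basis of $c_0$.

THEOREM 4.1. *Let $E$ be quasicomplete. The following are equivalent:*

*(i) $K$ has (∗) and (∗∗);*

*(ii) every cone $P\subset K$ is a domination cone;*

*(iii) every cone $P\subset K$ is an existence cone;*

*(iv) for every cone $P\subset K$, each nonempty convex $P$-closed $P$-bounded set has an efficient point with respect to $P$.*

*Proof.* The implication (i)⇒(ii) is Ha's theorem applied to $P$, and (ii)⇒(iii)⇒(iv) is trivial. Assuming that (i) fails, we construct $P$ and a set contradicting (iv).

*Case 1: $K$ does not have (∗).* By Proposition 2.1, some interval $D=[-e,e]$ is unbounded. So some continuous linear functional $\varphi$ is unbounded on $D$. Take $f\in K^+$ with $f(e)=1$; then $|f|\le1$ on $D$. Replacing $\varphi$ by $\varphi-\varphi(e)f$, we may assume $\varphi(e)=0$.

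Since $\varphi(D)=\mathbb R$, there are $w_n\in4^{-n-1}D$ with $\varphi(w_n)=1$. Put
$$v_n=2^n(w_n-w_{n+1})\in2^{-n}D,\qquad p_n^\pm=e\pm v_n\qquad(n\ge1).$$
Then $p_n^\pm\ge e/2$ and $\varphi(p_n^\pm)=0$. Let $P_0$ be the convex cone generated by all $p_n^\pm$, and let $P=cl\,P_0$. Thus $e\in P_0$ and $P\subset K\cap\ker\varphi$.

For $N\ge0$ put $a_N=2^{-N}e-w_{N+1}$. Direct computation gives
$$a_{N}-a_{N+1}=2^{-N-1}p_{N+1}^-,\qquad a_N+w_1+e=\sum_{n=1}^N2^{-n}p_n^++2^{1-N}e .$$
So the sets $a_N+P_0$ increase with $N$ and lie in $-w_1-e+P$. Consequently
$$A=cl\bigcup_N(a_N+P_0)$$
is closed, convex and $P$-bounded, and $A+P=A$. Moreover, $\varphi=-1$ on $A$.

Suppose that $y\in A$ is efficient with respect to $P$. It is the limit of a net
$$y_i=a_{N_i}+\sum_n(\alpha_{in}p_n^++\beta_{in}p_n^-),$$
where the sums are finite, the coefficients are nonnegative and $N_i\to\infty$.

Fix $n$. If $\alpha_{in}\ge t>0$ for a cofinal set of $i$, then $y-tp_n^+\in A$, contrary to efficiency. Hence $\alpha_{in}\to0$, and similarly $\beta_{in}\to0$.

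Put $r_i=\sum_n(\alpha_{in}+\beta_{in})$. Since $f(p_n^\pm)\ge1/2$, we have $r_i\le2f(y_i)-2f(a_{N_i})$, and the right side tends to $2f(y)$. Passing to a subnet, we may assume $r_i\to r<\infty$. Then
$$y_i-re=a_{N_i}+(r_i-r)e+\sum_n(\alpha_{in}-\beta_{in})v_n\in\eta_iD,$$
where
$$\eta_i=2^{1-N_i}+|r_i-r|+\sum_n2^{-n}(\alpha_{in}+\beta_{in}).$$
In the last sum each term tends to zero, and the terms with $n>m$ add up to at most $2^{-m}r_i$. Hence $\eta_i\to0$.

As the sets $\eta D$ are closed, $y-re\in\bigcap_{\eta>0}\eta D=\{0\}$. This gives $\varphi(y)=0$, a contradiction.

*Case 2: $K$ has (∗) but not (∗∗).* Some bounded monotone net is not Cauchy. So there are $u_n\in K$ and a continuous seminorm $p$ such that $p(u_n)\ge1$ and the sums $s_N=u_1+\dots+u_N$ are bounded. If $|t_n|\le1$, then
$$-s_N\le\sum_{n\le N}t_nu_n\le s_N .$$
By (∗), all these sums form a bounded set. By quasicompleteness, $Tt=\sum_nt_nu_n$ defines a continuous linear map $T:c_0\to E$.

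Apply the Bessaga–Pełczyński theorem to the images of the $u_n$ in the completion of $(E/\ker p,\ p)$. After passing to a subsequence we get $p(Tt)\ge c\|t\|$ for some $c>0$. Thus $T$ is an isomorphism onto a complete, hence closed, subspace of $E$. Put
$$P=T\{t:t_n\ge0\text{ for all }n\},\qquad A=T\{t:t_n\ge-1\text{ for all }n\}.$$
Then $P\subset K$ is a cone, $A$ is closed, convex and $P$-bounded, and $A+P=A$. Every $t\in c_0$ has a coordinate greater than $-1$, which can be lowered. So $A$ has no efficient point. ∎

For cones with enough lattice structure there is no need to pass to subcones. We use the following notion from the theory of pre-Riesz spaces [10]; see also [2].

DEFINITION 4.2. The cone $K$ is *pervasive* if for every $b\notin-K$ there is $k\in K\setminus\{0\}$ such that $k\le u$ whenever $u\ge0$ and $u\ge b$.

If $K$ makes $E$ a vector lattice, one can take $k=b\vee0$. The cone of nonnegative functions in $C^m[0,1]$, $1\le m\le\infty$, is also pervasive: take for $k$ a small bump supported where $b>0$.

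Recall that $K$ is *generating* if $E=K-K$. For a closed generating cone in a Fréchet space, the set $V\cap K-V\cap K$ is a neighborhood of zero whenever $V$ is one [9, Section 3.5]. Consequently, every null sequence is majorized termwise by a null sequence from $K$.

THEOREM 4.3. *Let $K$ be a generating pervasive cone in a Fréchet space $E$. The following are equivalent:*

*(i) $K$ has (∗) and (∗∗);*

*(ii) $K$ is a domination cone;*

*(iii) $K$ is an existence cone.*

*When they hold, $E$ is a vector lattice.*

*Proof.* Only the consequences of (iii) need proof.

*Step 1: $E$ is a vector lattice.* For $b\in E$, the set $A_b=K\cap(b+K)$ is nonempty, closed, upper and $K$-bounded. Let $u$ be an efficient point of it and let $u'\in A_b$.

Suppose $u-u'\notin-K$, and take the vector $k$ that Definition 4.2 provides for $u-u'$. Both $u$ and $u-b$ majorize $0$ and $u-u'$, so both majorize $k$. Then $u-k\in A_b$, a contradiction. Thus $u\le u'$, which means $u=b\vee0$.

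*Step 2.* Let $(x_n)$ be decreasing, let $A=cl\bigcup_n(x_n+K)$, and let $y\in A$. By the fact recalled above, there are $n_1<n_2<\dots$ and $d_j\in K$ with
$$d_j\to0,\qquad x_{n_j}\le y+d_j .\tag{2}$$
For $n_j\ge m$ this gives $x_{n_j}\le(y\wedge x_m)+d_j$, whence $y\wedge x_m\in A$. Therefore *an efficient point of $A$ lies below every $x_m$.*

*Step 3: $K$ has (∗).* Fix $e\in K\setminus\{0\}$ and $D=[-e,e]$. Let $E_e$ be the linear span of $D$, normed by the gauge of $D$. Take any $v_n\in2^{-n}D$ and put $s_n=v_1+\dots+v_n$.

The sequence $x_n=s_n+2^{-n}e$ decreases, and $s_n-2^{-n}e$ increases. Hence the set $A$ of Step 2 lies in $s_m-2^{-m}e+K$ for every $m$. In particular it is $K$-bounded, so it has an efficient point $y$. By Step 2,
$$s_m-2^{-m}e\le y\le s_m+2^{-m}e\qquad\text{for all }m.$$
So $\sum v_n$ converges in $E_e$, and $E_e$ is complete.

The inclusion $E_e\to E$ has a closed graph, because the sets $\eta D$ are closed in $E$ and have intersection $\{0\}$. It is therefore continuous, and $D$ is bounded. Proposition 2.1 yields (∗).

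*Step 4: $K$ has (∗∗).* First note that $0\le z_j\le d_j$ and $d_j\to0$ imply $z_j\to0$. Indeed, by metrizability there are $\lambda_j\to\infty$ with $\lambda_jd_j\to0$, and $(\lambda_jz_j)$ is bounded by (∗).

Let $(x_n)$ be bounded and decreasing. By (∗), the set $Q=\bigcup_n[x_n,x_1]$ is bounded. Take $A$, $y$ and $d_j$ as in Step 2. By (2), the point $y_j=(y+d_j)\wedge x_1$ belongs to $Q$, and
$$0\le y_j-(y\wedge x_1)\le d_j .$$
Thus $y\wedge x_1\in cl\,Q$. This shows that $A\subset cl\,Q+K$, so $A$ is $K$-bounded.

Now let $y$ be an efficient point of $A$. By Step 2 and (2), we have $0\le x_n-y\le d_j$ for $n\ge n_j$. Hence $x_n\to y$. It follows that all bounded monotone sequences converge, and therefore so do all bounded monotone nets. ∎

COROLLARY 4.3.1. *The positive cone of a Banach lattice is an existence cone if and only if every norm bounded increasing sequence converges, that is, if and only if the lattice is a KB-space.* ∎

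REMARKS 4.4.

1. The cone of nonnegative functions in $C^\infty[0,1]$ has (∗∗), because bounded sets are relatively compact. It does not have (∗), so by Theorem 4.3 it is not an existence cone. Thus (∗) alone cannot be deleted from Ha's theorem.

2. The cone of nonnegative functions in $C[0,1]$ is listed in [6, Example 2.10.1] among the cones with (∗∗). The sequence $(t^n)$ shows that it does not have this property, and by Corollary 4.3.1 it is not an existence cone.

3. The cones $H_p$ of Example 2.7.2 show three different behaviors.
   - $H_\infty$ is nuclear, since $\|x\|_\infty\le2x(0)$ on it, so it is covered by [6].
   - For $1<p<\infty$, $H_p$ is a domination cone without (∗∗).
   - $H_1$ is not an existence cone, being the preimage of the cone of nonnegative functions under the automorphism $x\mapsto x-\frac12(\int_0^1x)\mathbf 1$.

4. We do not obtain an intrinsic characterization of a single, arbitrary existence or domination cone. Theorem 3.3 restricts the form such a characterization can take. In a separable Banach space, a property that is inherited by subcones and preserved by automorphisms is necessary for being a domination cone only if every cone has it.

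## References

1. Bessaga, C. and Pełczyński, A. (1958), On bases and unconditional convergence of series in Banach spaces, *Studia Mathematica* **17**, 151–164.
2. Bilokopytov, E., Roelands, M., Tiersma, S., van der Walt, J. H., van Gaans, O. and Wortel, M. (2026), Order convergence in ordered vector spaces: compactness, atoms, pervasiveness, and ice cream spaces, arXiv:2610.16554.
3. Borwein, J. M. (1983), On the existence of Pareto efficient points, *Mathematics of Operations Research* **8**, 64–73.
4. Durea, M. and Stamate, E.-C. (2026), Dually cone-boundedness of a set and applications, arXiv:2601.07517.
5. Ekeland, I. (1974), On the variational principle, *J. of Mathematical Analysis and Applications* **47**, 324–353.
6. Ha, T. X. D. (1994), On the existence of efficient points in locally convex spaces, *J. of Global Optimization* **4**, 265–278.
7. Ha, T. X. D. (1994), A note on a class of cones ensuring the existence of efficient points in bounded complete sets, *Optimization* **31**, 141–152.
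8. Isac, G. (1983), Sur l'existence de l'optimum de Pareto, *Rivista di Matematica della Università di Parma* (4) **9**, 303–325.
9. Jameson, G. (1970), *Ordered Linear Spaces*, Lecture Notes in Mathematics 141, Springer-Verlag.
10. Kalauch, A. and van Gaans, O. (2019), *Pre-Riesz Spaces*, De Gruyter.
11. Krasnoselski, M. A. (1964), *Positive Solutions of Operator Equations*, Noordhoff.
12. Luc, D. T. (1989), *Theory of Vector Optimization*, Springer-Verlag.
13. Németh, A. B. (1986), A nonconvex vector minimization problem, *Nonlinear Analysis* **10**, 669–678.
14. Ng, K. F. and Zheng, X. Y. (2002), Existence of efficient points in vector optimization and generalized Bishop–Phelps theorem, *J. of Optimization Theory and Applications* **115**, 29–47.
15. Phelps, R. R. (1974), Support cones in Banach spaces and their applications, *Advances in Mathematics* **13**, 1–19.
16. Postolică, V. (1989), Existence conditions for efficient points for multifunctions with values in locally convex spaces, *Studii şi Cercetări Matematice* **41**, 325–331.
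17. Sonntag, Y. and Zălinescu, C. (2000), Comparison of existence results for efficient points, *J. of Optimization Theory and Applications* **105**, 161–188.
18. Sterna-Karwat, A. (1986), On existence of cone-maximal points in real topological linear spaces, *Israel J. of Mathematics* **54**, 33–41.
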